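\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proofsketch}{\par\medskip\noindent\emph{Proof Sketch.}}{\par\medskip}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\opt}{\operatorname{opt}}

\title{Beyond Ordinal Greedy:\\ A Tight $\Theta(\log^2 b)$ Bound for Deterministic Ordinal\\ Algorithms on Decomposable AB Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the formation of a maximum-weight network when the symmetric, non-negative edge weights are hidden and each agent only ranks its possible partners. Abramowitz and Anshelevich showed that on their AB Systems, a large family of constraints with a degree limit $b$, an ordinal greedy algorithm loses a factor of $O(b)$. We ask whether every deterministic algorithm must lose this much when the constraint is \emph{decomposable}, meaning that it can be checked on each connected component separately. It need not: the best worst-case factor of a deterministic ordinal algorithm on decomposable AB Systems is $\Theta(\log^2 b)$. The upper bound concerns information, and our algorithm is not polynomial-time. The lower bound holds even for constraints that treat all agents alike and for algorithms that know the order of all the edges. The deterministic factor becomes linear again if decomposability is dropped or a limit on component size is added. We also give a deterministic constant-factor algorithm for AB Systems that allow every bipartite graph within the degree limit, such as Max Weight Triangle-Free Subgraph. In contrast, requiring girth at least five on $n$ agents, with no degree limit, forces a deterministic factor of $\Omega(\sqrt{\log n})$.
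\end{abstract}

\section{Introduction}
A planner who links people together can usually find out whom each of them prefers, but rarely by how much. The planner must then choose one network that serves well for every set of utilities that could lie behind the reported rankings. The \emph{implicit utilitarian} approach judges this choice by its worst ratio to the network that full information would have produced.

We work in the model of Abramowitz and Anshelevich \cite{AA}. The agents are the nodes of a complete graph $G=(\N,\E)$, and each edge $e$ has a hidden weight $w(e)\ge 0$. Each agent ranks its own edges consistently with $w$. The weights need not be metric or normalized. The goal is a feasible subgraph of large total weight.

The Ordinal Greedy algorithm of \cite{AA} keeps adding a feasible edge that is locally best. Its guarantee is linear in the density of the feasible graphs. This is excellent for trees, tours and planar graphs. For triangle-free graphs on $n$ agents, however, the loss is of order $n$, and for graphs of girth five it is of order $\sqrt n$. The lower bounds in \cite{AA} concern the greedy algorithm. They do not tell us whether such losses come from greed or from having to commit to a single network without seeing the weights. We answer this question.

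\paragraph{Decomposable AB Systems} Following \cite{AA}, a nonempty family $\A$ of edge sets is an \textbf{attachment set} if it has the first two properties below. We call it \textbf{decomposable} if it also has the third.\\
1) \emph{Heredity:} Every subset of a member of $\A$ is a member.\\
2) \emph{Attachment:} Adding an edge between two different components of a member gives a member.\\
3) \emph{Decomposability:} The union of node-disjoint members is a member.

In an \emph{AB System} the feasible graphs are the members of $\A$ with maximum degree at most $b$. An \emph{ABC System} also limits each component to $c$ nodes. Any attachment set defined by forbidding connected subgraphs or connected minors is decomposable. This covers the named AB Systems of \cite{AA}: spanning trees, tours, planar subgraphs, $b$-matchings, minimum girth, maximum cycle length, and excluded 2-edge-connected minors.

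\subsection{Our Contributions}

\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Maximization Problem & Ordinal Greedy & Our Upper Bound & Our Lower Bound\\
\hline\hline
Decomposable AB System & $\Theta(b)$ & $O(\log^2 b)$ & $\Omega(\log^2 b)$\\
\hline
AB, all bipartite graphs in $\A$ & $\Theta(b)$ & $O(1)$ & --\\
\hline
Girth at least five, $b=n-1$ & $\Theta(\sqrt n)$ & $O(\log^2 n)$ & $\Omega(\sqrt{\log n})$\\
\hline
General AB System & $\le b/2+1$ & -- & $(b+1)/2$\\
\hline
ABC System, $\A$ = all graphs & $b+1$ & -- & $b+1$\\
\hline
\end{tabular}
\caption{Worst-case factors over each class, for $b\ge2$. The Ordinal Greedy column follows from \cite{AA} and Example \ref{ex:star}. Our lower bounds apply to all deterministic ordinal algorithms. Running time is unrestricted.}
\label{table}
\end{table}

Our main result is that the optimal deterministic factor for decomposable AB Systems is $\Theta(\log^2 b)$ (Theorems \ref{thm:upper} and \ref{thm:lower}). Thus every preference profile has one feasible network that is within $O(\log^2 b)$ of optimal for all consistent weights at once. The matching lower bound holds even if the algorithm is told the order of all edges by weight. In the worst case over these systems, comparisons between different agents' edges are therefore worth only a constant factor.

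Second, sparsity is not the only route to a constant factor. A constant is achievable whenever $\A$ contains all bipartite graphs (Theorem \ref{thm:dense}). Between the sparse and dense cases, the natural constraint of girth at least five admits no constant factor (Theorem \ref{thm:girth}).

Finally, we show that the hypotheses of the main result are needed (Section \ref{sec:limits}). In particular, with a limit on component size, the factor $b+1$ of Ordinal Greedy is exactly optimal among deterministic algorithms. Removing that limit saves a factor of about two in the greedy guarantee. For the best deterministic algorithm on decomposable constraints, it lowers the factor from $b+1$ to $\Theta(\log^2 b)$.

Our constants are large and we have not optimized them, so the improvements in Table \ref{table} are asymptotic.

\subsection{Related Work}
The worst-case loss from using rankings was introduced, under the name distortion, by Procaccia and Rosenschein \cite{PR}; see \cite{survey} for a survey. The closest work to ours is \cite{AA}. It proves the factor $b+1$ for ABC Systems, and the factor $\max\{2,d+1\}$ for AB Systems whose feasible graphs have sparsity at most $d$. One can always take $d=b/2$. We know of no earlier deterministic bound for decomposable AB Systems that is sublinear in $b$.

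Much other work on ordinal graph problems assumes metric weights. This includes matching and clustering \cite{AS}, and recently minimum spanning trees \cite{GSS,HM} and cuts \cite{HM}. For Max Cut, a uniformly random cut loses a factor of two in expectation, and \cite{HM} improves this to $65/42$ for metrics with a randomized algorithm. Such guarantees fix the weights before the coins are tossed, so they do not by themselves supply one cut that is good for all consistent weights. Amanatidis et al.\ \cite{ABFV} treat degree-bounded graph problems with asymmetric utilities, using two numerical queries per agent.

Several of our tools have precedents. The reduction to binary weights is standard and appears for greedy algorithms in \cite{KH,AA}. The edge order in Section \ref{sub:closed} is the one used in \cite{GSS,HM}. The pointers in Section \ref{sub:forest} are a step of Bor\r{u}vka's algorithm with capacities, and resemble the capacitated serial dictatorship of \cite{ABFV}. Finding a fractional equilibrium and then rounding it is also the plan of Jiang, Munagala and Wang \cite{JMW} for stable committees, although our equilibrium and rounding are different.

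\section{Model and Problem Statements}
There are $n>b$ agents. A profile $\sigma$ gives each agent $v$ a strict ranking of the set $\delta(v)$ of its edges. Weights $w:\E\to\mathbb{R}_{\ge0}$ are \textbf{consistent} with $\sigma$ if $w(e)\ge w(f)$ whenever some agent prefers $e$ to $f$. A deterministic ordinal algorithm sees the constraints and $\sigma$, and returns a feasible edge set $S$. It has \textbf{factor} $\alpha$ if $w(O)\le\alpha\, w(S)$ for every profile, every consistent $w$ and every feasible $O$.

We identify graphs with their edge sets. A graph has \emph{sparsity} at most $d$ if each of its subgraphs has at most $d$ times as many edges as nodes. A family $\A$ is \emph{anonymous} if it is invariant under permutations of the agents. Besides general systems, we consider the following anonymous, decomposable ones, with $b=n-1$.

\begin{description}
\item[Max Cut:] $\A$ = all bipartite graphs.
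\item[Max Weight Triangle-Free Subgraph:] $\A$ = all graphs with no triangle.
\item[Max Weight Girth-Five Subgraph:] $\A$ = all graphs with no cycle of length 3 or 4.
\end{description}

\begin{example}\label{ex:star}
Let $n=b+1$. Give the edges at one agent weight $1+\epsilon$ and all other edges weight 1. Ordinal Greedy builds the spanning star, after which any further edge closes a triangle. It obtains $b$ edges. The optimum has $\Theta(b^2)$ edges in the first two problems and $\Theta(b^{3/2})$ edges in the third.
\end{example}

\section{Algorithmic Framework}
Example \ref{ex:star} shows that granting every first choice can leave no room for a dense network. Yet first choices cannot be ignored, since they may carry all the weight. Our algorithms reserve some \emph{active} agents for a dense network and attach the others by a forest. This section builds that forest.

\subsection{Closed Sets}\label{sub:closed}
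Form a digraph on $\E$ with an arc from $e$ to $f$ whenever some agent prefers $e$ to $f$. Sort its strong components topologically, and order each component arbitrarily. This gives a total order $\prec$ on $\E$, and we read $e\prec f$ as ``$e$ is earlier than $f$''. Consistent weights are constant on each strong component. Hence $w(e)\ge w(f)$ whenever $e\prec f$ and the two edges share an endpoint.

\begin{definition}
A set $U\subseteq\E$ is \textbf{closed} if $U\cap\delta(v)$ is an initial segment of $\delta(v)$ under $\prec$ for every $v$. We write $\opt(U)$ for the largest size of a feasible subset of $U$.
\end{definition}

\begin{lemma}\label{lem:closed}
If $\opt(U)\le\alpha|S\cap U|$ for every closed $U$, then $w(O)\le\alpha\,w(S)$ for every consistent $w$ and every feasible $O$.
\end{lemma}

\begin{proof}
The sets $U_t=\{e:w(e)>t\}$ are closed, and $O\cap U_t$ is feasible by heredity. Thus
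\[
w(O)=\int_0^\infty|O\cap U_t|\,dt\le\alpha\int_0^\infty|S\cap U_t|\,dt=\alpha\,w(S).\qedhere
\]
\end{proof}

For lower bounds we choose $\prec$ ourselves and let every agent rank by it. The indicator function of any closed $U$ is then consistent. So an algorithm that returns $S$ has factor at least $\opt(U)/|S\cap U|$, and we may choose $U$ after seeing $S$. If $U$ is always an initial segment of $\prec$, the bound holds even for algorithms that know the \emph{global order}, that is, know that $w$ is non-increasing along $\prec$.

\subsection{A Forest that Leaves Room}\label{sub:forest}
Fix an integer $k\ge2$ and scan the edges in the order $\prec$. When $uv$ is scanned, if $u$ has no pointer and fewer than $k$ nodes point to $v$, let $u$ point to $\pi(u)=v$. Apply the same rule with $u$ and $v$ exchanged.

If $\pi(u)=v$, the \emph{predecessor} $p(u)$ is the node that acquired a pointer to $v$ just before $u$ did. If $u$ was the first, we set $p(u)=v$. Then $p(u)\ne u$, and each node is the predecessor of at most two nodes. A node set $X$ is \emph{admissible} if it never contains both a node and its predecessor. For a closed set $U$, let
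\[
L=L(U)=\{u: u\pi(u)\in U\},\qquad C=C(U)=\{v:\text{$k$ nodes of $L$ point to $v$}\}.
\]

\begin{lemma}\label{lem:forest}
(a) For closed $U$ we have $|C|\le|L|/k$. If $uv\in U$ and $u\notin L$, then $v\in C$.

(b) For every admissible $X$ there is a forest $F$ of maximum degree at most $k+1$, with at most one node of $X$ in each component, such that $|L(U)|\le12|F\cap U|$ for every closed $U$.
\end{lemma}

\begin{proof}
(a) The inequality holds because each node has at most one pointer. Let $uv\in U$ and $u\notin L$. Since $U$ is closed, $u$ still had no pointer after $uv$ was scanned. So $k$ nodes already pointed to $v$ along earlier edges, and these edges lie in $U$.

(b) Take the arcs $u\to\pi(u)$ with $u\notin X$. All out-degrees are at most one. Hence each weak component has at most one node of out-degree zero, and so at most one node of $X$. Also, all cycles are directed and node-disjoint. From each cycle, including those of length two, delete one arc whose edge is latest. The remaining arcs form the forest $F$. If the edge of a deleted arc lies in $U$, so does the edge of the next arc on its cycle. Therefore $|F\cap U|\ge|L\setminus X|/2$.

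Next, every $u\in L\setminus C$ has $p(u)\in L$. If $p(u)$ points to $\pi(u)$ along an earlier edge, this holds because $U$ is closed. If $p(u)=\pi(u)$, it follows from (a). When $u$ is also in $X$, admissibility gives $p(u)\in L\setminus X$. Thus
\[
|L\cap X|\le 2|L\setminus X|+|C|\le2|L\setminus X|+|L|/2,
\]
and so $|L\setminus X|\ge|L|/6$.
\end{proof}

The proof does not use completeness of $G$. It applies within any subgraph, with closed sets defined in that subgraph.

\subsection{Choosing the Active Agents}\label{sub:active}
We use the following experiment to show that good choices exist. Independently, each node tosses a fair coin and draws a uniform label from $\{1,\dots,T\}$. A node is \emph{active} if its coin shows heads and the coin of its predecessor, if it has one, shows tails. The active nodes always form an admissible set.

Two distinct nodes $u,u'$ \emph{conflict} if $\{u,p(u)\}$ meets $\{u',p(u')\}$, where undefined predecessors are omitted. A node conflicts with at most four others: its predecessor, two nodes whose predecessor it is, and one node with the same predecessor.

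\begin{lemma}\label{lem:sample}
Fix $m$ distinct nodes and prescribe a label for each. With probability at least $1-e^{-m/(160T)}$, at least $m/(40T)$ of them are active and have their prescribed label.
\end{lemma}

\begin{proof}
Choose at least $m/5$ of the nodes, no two in conflict. Their successes are independent and each has probability at least $1/(4T)$. The number of successes has mean $\mu\ge m/(20T)$. By the Chernoff bound it is below $\mu/2$ with probability at most $e^{-\mu/8}$.
\end{proof}

We combine this with the Lov\'asz Local Lemma \cite{EL,AlonSpencer}. Consider finitely many events determined by independent variables, and call two distinct events neighbors if they share a variable. Some outcome avoids all the events if either of the following holds.\\
(L1) Each event has probability at most $\gamma$ and fewer than $N$ neighbors, and $e\gamma N\le1$.\\
(L2) There are $x_B\in(0,1)$ with $\Pr[B]\le x_B\prod_{B'}(1-x_{B'})$ for each event $B$, where $B'$ ranges over the neighbors of $B$.

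\section{Ordinal Approximation for Decomposable AB Systems}

\begin{theorem}\label{thm:upper}
There is a deterministic ordinal algorithm, with no restriction on running time, that has factor $O(\log^2 b)$ on every decomposable AB System with $b\ge2$. The implied constant is absolute.
\end{theorem}

\begin{proofsketch}
We first let each agent take part in $T=O(\log b)$ separate feasible networks. We cut its list into $T$ stretches, called slots, and pack as many edges as possible so that each slot serves one network. We would like the number of edges an agent receives to grow geometrically from one slot to the next. An agent whose slot is busy would then have received comparably many edges that it likes better. The packing depends on the cuts and the right cuts depend on the packing, so we arrange this, on average, by a fixed point theorem.

Each active agent then keeps a single slot. An edge survives if both endpoints keep its slots, which costs a factor $O(T^2)$. The Local Lemma gives one choice that works for all closed sets. The forest of Lemma \ref{lem:forest} pays for the additive errors in both steps.
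\end{proofsketch}

\begin{proof}
For $b\le5$ use Ordinal Greedy, whose factor is at most $b+1$ \cite{AA}. For $b\ge6$ put
\[
h=\lfloor b/2\rfloor,\qquad k=h-1,\qquad \rho=8/7 .
\]
Then $k\ge2$ and $b\le4k$. Build the pointers of Section \ref{sub:forest} with this $k$. Let $T$ be the least positive integer with $\rho^T\ge1+bT$, and put
\[
\Delta=bT,\qquad D=\lceil160\,T\ln(30\Delta^3)\rceil .
\]
Then $T=O(\log b)$ and $D=O(\log^2b)$. By Lemma \ref{lem:forest}(a), every closed set satisfies
\begin{equation}\label{eq:C}
b|C|\le4|L|\qquad\text{and}\qquad\Delta|C|\le4T|L|.
\end{equation}

\medskip\noindent\textbf{Step 1: Slots and packings.}
A \emph{piece} is a member of $\A$ with maximum degree at most $h$. Subsets of pieces are pieces. A \emph{slot} is a pair $(v,j)$ with $v\in\N$ and $1\le j\le T$. A \emph{splitting} $\ell$ assigns a number $\ell(v,e)\in\{1,\dots,T\}$ to each node $v$ and each $e\in\delta(v)$. Under $\ell$, the edge $e=uv$ \emph{occupies} the slots $(u,\ell(u,e))$ and $(v,\ell(v,e))$.

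An \emph{$\ell$-packing} is an edge set $H$ that can be partitioned into pieces, no two of which occupy a common slot. Its maximum degree is at most $\Delta$. We write $\deg_H(\beta)$ for the number of its edges that occupy the slot $\beta$. A packing is \emph{maximum} if no $\ell$-packing has more edges.

\begin{claim}\label{cl:exchange}
If $H$ is a maximum $\ell$-packing and $K$ is a piece, then $|K|\le\sum_\beta\deg_H(\beta)$, where $\beta$ ranges over the slots that $K$ occupies under $\ell$.
\end{claim}

\begin{proof}
Delete from $H$ all edges that occupy these slots, and add $K$ as a new piece. The result is an $\ell$-packing, so it is no larger than $H$.
\end{proof}

\noindent\textbf{Step 2: The fixed point.}
Let $Z=\{z\in[0,1]^{\E}: z(\delta(v))\le\Delta\text{ for all }v\}$. We call $z(E')=\sum_{e\in E'}z(e)$ the \emph{mass} of an edge set $E'$. For $z\in Z$ and $e\in\delta(v)$ define
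\[
z_v(e)=1+\sum_{f\in\delta(v),\ f\preceq e}z(f)\ \in[1,\rho^T].
\]
A splitting $\ell$ \emph{fits} $z$ if $\rho^{\ell(v,e)-1}\le z_v(e)\le\rho^{\ell(v,e)}$ for all $v$ and all $e\in\delta(v)$. Every $z\in Z$ has a splitting that fits it. Let
\[
\Phi(z)=\operatorname{conv}\{\mathbf 1_H: H\text{ is a maximum $\ell$-packing for some $\ell$ that fits $z$}\}.
\]
This is a nonempty compact convex subset of the compact convex set $Z$. There are finitely many splittings, and each fits a closed set of vectors. Hence $\Phi(z')\subseteq\Phi(z)$ for all $z'$ sufficiently near $z$, and so $\Phi$ has a closed graph. These are the hypotheses of Kakutani's theorem \cite{Kak}, which gives a point $z\in\Phi(z)$. Write it as a convex combination
\[
z=\sum_i\lambda_i\mathbf 1_{H_i},
\]
where $H_i$ is a maximum $\ell_i$-packing and each $\ell_i$ fits $z$. Set $\ell=\ell_1$ and $H=H_1$. From now on, slots are occupied under $\ell$ unless we say otherwise.

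Consider any closed set $U$. Put $m_v=z(U\cap\delta(v))$ and $M=\sum_{v\in L}m_v$. Two facts follow from the definition of $z_v$.\\
(F1) For $e\in\delta(v)$, we have $z_v(e)\le1+m_v$ if $e\in U$, and $z_v(e)\ge1+m_v$ if $e\notin U$.\\
(F2) For $t\ge0$, the edges $e\in\delta(v)$ with $z_v(e)\le t$ have mass at most $t$.

\begin{claim}\label{cl:mass}
$\opt(U)\le4M+8|L|$.
\end{claim}

\begin{proof}
Let $O\subseteq U$ be feasible. By Lemma \ref{lem:forest}(a) and (\ref{eq:C}), at most $4|L|$ edges of $O$ have an endpoint outside $L$. By Vizing's theorem the other edges split into $b+1$ matchings. The $h$ largest of these form a piece $K$. Since $h/(b+1)\ge1/3$, we have $|O|\le3|K|+4|L|$.

Suppose $f\in H_i$ and $e\in K$ occupy the same slot $(v,j)$ under $\ell_i$. Then $v\in L$, and (F1) gives $z_v(f)\le\rho^j\le\rho\, z_v(e)\le\rho(1+m_v)$. By Claim \ref{cl:exchange} for $\ell_i$ and $H_i$,
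\[
|K|\le\sum_{v\in L}\bigl|\{f\in H_i\cap\delta(v):z_v(f)\le\rho(1+m_v)\}\bigr|.
\]
Average this with the weights $\lambda_i$ and apply (F2) to get $|K|\le\rho(M+|L|)$. The claim follows since $3\rho<4$.
\end{proof}

The next claim passes from the average $z$ to the single packing $H$.

\begin{claim}\label{cl:single}
There is a set $Y$ of at most $16|L|$ slots, occupied only by edges of $U$, with
\[
M\le12\sum_{\beta\in Y}\deg_H(\beta)+13T|L|.
\]
\end{claim}

\begin{proof}
Let $Y$ consist of the slots $(v,j)$ with $v\in L$ and $(1+m_v)/8<\rho^j<1+m_v$. Since $\rho^{16}>8$, each node has at most 16 such slots. An edge occupying one of them has $z_v(e)<1+m_v$, so it lies in $U$ by (F1).

Fix $v\in L$ and consider an edge $e\in U\cap\delta(v)$ whose slot at $v$ is not in $Y$. Either $z_v(e)\le\frac18(1+m_v)$ or $z_v(e)\ge\frac78(1+m_v)$. Edges of the first kind have mass at most $\frac18(1+m_v)$ by (F2). The earliest edge of the second kind has mass at most 1, and the later ones together have mass at most $\frac18(1+m_v)$. The total for $v$ is at most $(m_v+5)/4$.

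Let $E_Y$ be the set of edges with both slots in $Y$, and let $U_L$ be the set of edges of $U$ with both endpoints in $L$. Summing over $v$ gives $z(U_L)\le z(E_Y)+(M+5|L|)/4$. Every edge of $U\setminus U_L$ touches $C$, so $M\le2z(U_L)+4T|L|$ by (\ref{eq:C}). Together these give
\[
M\le4z(E_Y)+(5+8T)|L|.
\]

It remains to show that $z(E_Y)\le3\sum_{\beta\in Y}\deg_H(\beta)$. Fix $i$. For each piece $K$ in the partition of $H_i$, apply Claim \ref{cl:exchange} to $K\cap E_Y$, using $\ell$ and $H$. Only slots of $Y$ appear in these bounds. Both $\ell$ and $\ell_i$ fit $z$, so their values differ by at most one. A piece that occupies $(v,j)$ under $\ell$ therefore occupies one of $(v,j-1)$, $(v,j)$, $(v,j+1)$ under $\ell_i$. So each slot appears for at most three pieces of $H_i$, and $|H_i\cap E_Y|\le3\sum_{\beta\in Y}\deg_H(\beta)$. Averaging over $i$ finishes the proof.
\end{proof}

\noindent\textbf{Step 3: One slot per agent.}
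Run the experiment of Section \ref{sub:active}. Call the slot $(v,j)$ \emph{open} if $v$ is active and has label $j$. Call an edge of $H$ \emph{late at} its endpoint $u$ if at least $D$ earlier edges of $H$ occupy its slot at $u$.

Give each node $v$ a collection of $T+1$ lists, each sorted by $\prec$. For each slot of $v$ there is a list of the edges of $H$ that occupy it. The last list, $\Lambda_v$, holds the edges $vu\in H$ that are late at $u$. The \emph{far slot} of an edge $vu$ in a list of $v$ is its slot at $u$. Put $q=1/(40T)$.

\begin{claim}\label{cl:lll}
There is an outcome in which every initial segment of length $m\ge D$, in every list, contains at least $qm$ edges whose far slot is open.
\end{claim}

\begin{proof}
Let $B_v$ be the event that this fails for a list of $v$. These lists have at most $2\Delta$ nonempty initial segments in all. By Lemma \ref{lem:sample},
\[
\Pr[B_v]\le2\Delta e^{-D/(160T)}\le\frac1{15\Delta^2}.
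\]
The events $B_v$ and $B_{v'}$ share a variable only if an $H$-neighbor of $v'$ equals or conflicts with an $H$-neighbor of $v$. For a node $v$ that is not isolated in $H$, there are at most $5\Delta^2$ such $v'$, including $v$ itself. For isolated $v$ the event is empty. Since $5e<15$, condition (L1) holds.
\end{proof}

Fix such an outcome. Let $X$ be the set of active nodes, and let $F$ be the forest that Lemma \ref{lem:forest}(b) gives for $X$. Let $Q$ be the set of edges of $H$ with both slots open. The algorithm returns
\[
S=Q\cup F .
\]
This construction does not depend on $U$ or $w$, and it can be carried out by a finite deterministic search. To find $z$, try every set of pairs $(\ell_i,H_i)$; the fitting conditions are then linear inequalities in the $\lambda_i$. To find the outcome, try all coins and labels.

\medskip\noindent\textbf{Step 4: Feasibility.}
Each node has at most one open slot, and at most one piece of $H$ occupies that slot. So $Q$ is a union of node-disjoint pieces. Its maximum degree is at most $h$, and $Q\in\A$ by decomposability.

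All endpoints of $Q$ lie in $X$. Contracting $X$ to one node turns the edges of $Q$ into loops and leaves $F$ a forest. Hence no edge of $F$ lies on a cycle of $S$. Adding the edges of $F$ to $Q$ one at a time, the attachment property gives $S\in\A$. The maximum degree of $S$ is at most $h+k+1\le b$.

\medskip\noindent\textbf{Step 5: The approximation factor.}
Let $U$ be closed, and write $t^+=\max\{t,0\}$. Count the ordered pairs $(v,u)$ such that $vu\in H\cap U$ is late at $u$. Since $U$ meets each list in an initial segment, their number is
\[
W=\sum_v|\Lambda_v\cap U|=\sum_\beta\bigl(\deg_{H\cap U}(\beta)-D\bigr)^+\ \ge\ \sum_{\beta\in Y}\deg_H(\beta)-16D|L|.
\]
A pair with $v\notin L$ has $u\in C$, so there are at most $4T|L|$ such pairs by (\ref{eq:C}). The nodes $v\in L$ with $|\Lambda_v\cap U|<D$ account for at most $D|L|$ pairs. For every other $v$, Claim \ref{cl:lll} applies to $\Lambda_v\cap U$. So the number $W'$ of pairs whose slot at $u$ is open satisfies
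\[
W'=\sum_{\beta\text{ open}}\bigl(\deg_{H\cap U}(\beta)-D\bigr)^+\ \ge\ q\bigl(W-(D+4T)|L|\bigr).
\]
Now apply Claim \ref{cl:lll} to the list of each open slot $\beta$ with $\deg_{H\cap U}(\beta)\ge D$. At least a $q$ fraction of its edges in $U$ belong to $Q$. Each edge has two slots, so $2|Q\cap U|\ge qW'$. Combining the last three inequalities,
\[
\sum_{\beta\in Y}\deg_H(\beta)\le3200\,T^2|Q\cap U|+(17D+4T)|L|.
\]
Claims \ref{cl:mass} and \ref{cl:single} give $\opt(U)\le48\sum_{\beta\in Y}\deg_H(\beta)+60T|L|$, and Lemma \ref{lem:forest}(b) gives $|L|\le12|F\cap U|$. Hence
\[
\opt(U)\le O(T^2+D)\,|S\cap U|=O(\log^2b)\,|S\cap U|.
\]
Lemma \ref{lem:closed} completes the proof of Theorem \ref{thm:upper}.
\end{proof}

\subsection{Tightness}
Our algorithm loses a factor of $T$ at each end of an edge. We now show that both losses are necessary.

\begin{theorem}\label{thm:lower}
For every sufficiently large $b$ and every $n>b$, there is an anonymous, decomposable AB System on which every deterministic ordinal algorithm has factor at least $\lfloor\log_8b\rfloor^2/200$. This holds even if the algorithm knows the global order.
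\end{theorem}

Here and in two later proofs we use edge-disjoint \emph{layers} $G_1,\dots,G_s$. The order $\prec$ lists $G_1$ first, then $G_2$, and so on, with all other edges last. Each $U_i=G_1\cup\dots\cup G_i$ is an initial segment. For numbers $x_1,\dots,x_s\ge0$ we put $y_i=\sum_{j\le i}2^{j-i}x_j$. Since $\sum_iy_i\le2\sum_jx_j$,
\begin{equation}\label{eq:avg}
\min_i y_i\le\frac2s\sum_jx_j .
\end{equation}
A \emph{cluster} of a graph is a component that remains when all its bridges are deleted.

\begin{proofsketch}
We place $s$ random layers of geometrically increasing density on the same agents, and require each cluster to embed in one layer. A solution must then divide the agents among the layers. A layer that receives a fraction $x$ of the agents keeps only about a fraction $x^2$ of its edges.
\end{proofsketch}

\begin{proof}
Let $s=\lfloor\log_8b\rfloor$ and choose a set $V$ of $m=8^s$ agents. Put $p_i=4^{i-s}/s^2$. Independently assign each edge inside $V$ to at most one layer, choosing $G_i$ with probability $p_i$. Put $p_{jj}=p_j$, and $p_{ij}=p_ip_j\le p_j/s^2$ for $i\neq j$. For large $s$, some outcome has both of the following properties.

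\smallskip\noindent
(P1) $|G_i|\ge p_im^2/4$ for every $i$.\\
(P2) For all $i,j$, all nonempty $X\subseteq V$ and all injections $\varphi:X\to V$, at most $9p_{ij}|X|^2+9|X|\log_2m$ edges $e\in G_j$ inside $X$ have $\varphi(e)\in G_i$.
\smallskip

Each $|G_i|$ has mean $p_i\binom m2\ge m$, so (P1) holds with probability $1-o(1)$ by the Chernoff bound. For (P2) with $i=j$, bound the count by the number of edges of $G_j$ inside $X$. For $i\ne j$, edges with $\varphi(e)=e$ contribute nothing. The indicator of any other edge $e$ has mean $p_ip_j$, and shares a variable only with the indicators of $\varphi(e)$ and $\varphi^{-1}(e)$. So in both cases the count is bounded by the total of at most three sums, each consisting of independent indicators and each of mean at most $p_{ij}|X|^2/2$.

Such a sum reaches $t$ with probability at most $2^{-t}$ when $t$ is at least six times its mean. Take $t=3p_{ij}|X|^2+3|X|\log_2m$. There are at most $m^{2r}$ pairs $(X,\varphi)$ with $|X|=r$. Hence (P2) fails with probability at most $3s^2\sum_{r\ge1}m^{-r}=o(1)$.

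Fix layers with both properties. Let $\A$ consist of the graphs in which every cluster is isomorphic to a subgraph of some layer. Each cluster of a subgraph lies within a cluster of the whole graph, so $\A$ is hereditary. Joining two components changes no cluster, so $\A$ is an attachment set. It is clearly anonymous and decomposable. Each $G_i$ is feasible because $m\le b$, so $\opt(U_i)\ge p_im^2/4$.

Let $S$ be feasible. Assign each cluster of $S$ to a layer in which it embeds. Let $x_j$ be the fraction of $V$ lying in clusters assigned to $G_j$, so that $\sum_jx_j\le1$. Apply (P2) to the embedding of each cluster, restricted to $V$. The clusters are node-disjoint, and fewer than $m$ bridges of $S$ lie inside $V$. Therefore
\[
|S\cap G_j|\le9p_jm^2\Bigl(x_j^2+\frac1{s^2}\Bigr)+9m\log_2m+m\le p_jm^2\Bigl(9x_j^2+\frac{10}{s^2}\Bigr).
\]
The last step holds for large $s$ because $p_jm/s^2\ge2^s/s^4$ and $\log_2m=3s$. By (\ref{eq:avg}), some $i$ has $y_i\le2/s$. Since $\sum_{j\le i}4^{j-i}x_j^2\le y_i^2$, summing over $j\le i$ gives
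\[
|S\cap U_i|\le p_im^2\Bigl(9y_i^2+\frac{40}{3s^2}\Bigr)\le\frac{50\,p_im^2}{s^2}\le\frac{200}{s^2}\opt(U_i).\qedhere
\]
\end{proof}

\section{Important Special Cases}

\subsection{Cuts and Other Dense Constraints}
The constraints on which Ordinal Greedy fails worst in Example \ref{ex:star} turn out to admit a constant factor. Decomposability is not needed here.

\begin{theorem}\label{thm:dense}
There is a deterministic ordinal algorithm whose factor is at most an absolute constant on every AB System in which $\A$ contains all bipartite graphs. This includes Max Cut and Max Weight Triangle-Free Subgraph.
\end{theorem}

\begin{proofsketch}
We two-color the active agents by their labels and extend the coloring along the forest. Each edge of a closed set is charged to its endpoint of larger degree. It then suffices to control, for each $R$, the edges that both endpoints rank among their first $R$. These form a graph of degree at most $R$, which lets the Local Lemma handle all large $R$ at once.
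\end{proofsketch}

\begin{proof}
Build $H$ by scanning the edges in the order $\prec$, keeping an edge if both endpoints have degree below $b$. For closed $U$ we have $\opt(U)\le2|H\cap U|$, as in the analysis of $b$-Matching in \cite{AA}. Indeed, let $O\subseteq U$ be feasible. Charge each edge of $O\setminus H$ to an endpoint that had degree $b$ when the edge was scanned, and each edge of $O\cap H$ to either endpoint. A node $v$ receives at most $\deg_{H\cap U}(v)$ charges.

Apply Section \ref{sub:forest} within $H$, with $k=n$. Then $C=\emptyset$, so $L=L(H\cap U)$ contains every endpoint of $H\cap U$. Run the experiment of Section \ref{sub:active} with $T=2$.

For an integer $R$, let $N_v(R)$ be the set of nodes $u$ such that $uv\in H$ is among the first $R$ edges of $H$ at both $u$ and $v$. This relation is symmetric, and $|N_v(R)|\le R$. Put $R_0=10^5$. Whenever $R\ge R_0$ and $|N_v(R)|\ge R/4$, let $B_{v,R}$ be the event that, for one of the two labels, fewer than $|N_v(R)|/80$ nodes of $N_v(R)$ are active with that label. By Lemma \ref{lem:sample}, $\Pr[B_{v,R}]\le2e^{-R/1280}$.

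For each $R'$, the event $B_{v,R}$ has at most $5RR'$ neighbors of the form $B_{v',R'}$. Give $B_{v,R}$ the value $R^{-3}$ in (L2). Since $1-x\ge e^{-2x}$ for $0\le x\le1/2$, the right side of (L2) is at least
\[
R^{-3}\exp\Bigl(-10R\sum_{R'\ge R_0}(R')^{-2}\Bigr)\ge R^{-3}e^{-10R/(R_0-1)}\ge2e^{-R/1280}.
\]
So some outcome avoids all these events. Fix one by exhaustive search, and let $F$ be the forest of Lemma \ref{lem:forest}(b) for its active set. Color each active node by its label. Each component of $F$ has at most one active node, so this extends to a two-coloring of all nodes that is proper on $F$. Return the set $S$ of edges of $H$ whose endpoints have different colors. It is feasible and contains $F$.

Fix a closed $U$ and write $d_v=\deg_{H\cap U}(v)$. All edges from $v$ to $N_v(d_v)$ lie in $U$. If $uv\in H\cap U$ and $d_u\le d_v$, then $u\in N_v(d_v)$. Hence
\[
|H\cap U|\le\sum_v|N_v(d_v)|.
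\]
Nodes with $|N_v(d_v)|<d_v/4$ contribute at most $|H\cap U|/2$ to this sum. Nodes with $d_v<R_0$ contribute at most $R_0|L|\le12R_0|S\cap U|$. Every other node $v$ satisfies $|N_v(d_v)|\le80\deg_{S\cap U}(v)$, whichever color it has. Thus $|H\cap U|\le(24R_0+320)|S\cap U|$, and Lemma \ref{lem:closed} applies.
\end{proof}

The resampling algorithm of Moser and Tardos \cite{MT} finds a suitable outcome in expected polynomial time. The network it yields is still guaranteed to be good for all consistent weights.

Theorem \ref{thm:dense} covers every dense graph class. Suppose a class is closed under isomorphism and subgraphs, and has members with $m$ nodes and at least $\epsilon m^2$ edges, for a fixed $\epsilon>0$ and arbitrarily large $m$. A graph that avoids a fixed complete bipartite graph has $o(m^2)$ edges \cite{KST}. So the class contains all bipartite graphs.

\subsection{Girth Five}
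Constant factors are thus available both for bounded sparsity \cite{AA} and for dense classes. They can fail in between.

\begin{theorem}\label{thm:girth}
The best factor of a deterministic ordinal algorithm for Max Weight Girth-Five Subgraph is $O(\log^2n)$ and $\Omega(\sqrt{\log n})$. The lower bound holds even if the algorithm knows the global order.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}. The lower bound applies the pair counting of \cite{KST} at many scales, in the spirit of Erd\H{o}s's bound for infinite Sidon sets (see \cite{HR}).

Let $s$ be the largest integer with $2\cdot16^s\le n$, and take a set of $a=4^s$ hub agents. For $1\le i\le s$, put $q_i=2^{s+i}$ and choose $I_i\subseteq\mathbb F_{q_i}$ of size $2^{s-i}$. Identify the hubs with $I_i\times\mathbb F_{q_i}$. Take a new set $V_i$ of $q_i^2$ agents, one for each affine function on $\mathbb F_{q_i}$. The layer $G_i$ joins each function to the hubs on its graph. At most $2\cdot16^s$ agents are used. Two distinct affine functions agree at most once, so the bipartite graph $G_i$ is feasible. It has $aq_i$ edges.

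Let $S$ be feasible, and put $x_i=|S\cap G_i|/|G_i|$. For $u\in V_i$ let $d_u$ be its degree in $S\cap G_i$. By Cauchy--Schwarz, $\sum_{u\in V_i}d_u^2\ge x_i^2a^2$. Two hubs have at most one common neighbor in $S$, so
\[
a^2\ge\sum_i\sum_{u\in V_i}d_u(d_u-1)\ge a^2\sum_ix_i^2-a\sum_iq_i\ge a^2\Bigl(\sum_ix_i^2-2\Bigr).
\]
Hence $\sum_ix_i\le\sqrt{3s}$. By (\ref{eq:avg}), some $i$ has $|S\cap U_i|=y_i|G_i|\le\sqrt{12/s}\,\opt(U_i)$.
\end{proof}

\section{Where Linear Loss Is Unavoidable}\label{sec:limits}
Theorem \ref{thm:upper} assumes decomposability, allows no limit on component size, and is stated in terms of degree rather than sparsity. Each of these is necessary.

\begin{proposition}
For every $b$ there is an AB System on which every deterministic ordinal algorithm has factor at least $(b+1)/2$.
\end{proposition}

\begin{proof}
Take two disjoint groups of $b+1$ agents, and put the edges inside the groups first. Let $\A$ consist of the graphs in which at least one group induces a forest. This is an attachment set. Given a feasible $S$, let $U$ be the clique on such a group. It is closed and feasible, it has $b(b+1)/2$ edges, and $|S\cap U|\le b$.
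\end{proof}

\begin{proposition}
Let $\A$ contain all graphs and let $c=b+1$. If $n$ is large enough in terms of $b$, every deterministic ordinal algorithm has factor at least $b+1$ on this ABC System.
\end{proposition}

\begin{proof}
Take a complete rooted tree of depth $b+1$ in which each internal node has $2b$ children. Order its edges by increasing depth, and put all other edges last. Given a feasible $S$, let $R$ be the set of nodes joined to the root by tree edges of $S$. Then $|R|\le b+1$, so every node of $R$ is internal.

Let $U$ consist of all edges from nodes of $R$ to their children. It is closed, and $|S\cap U|=|R|-1$. Each node of $R$ has at least $b$ children outside $R$, so $U$ contains $|R|$ disjoint stars with $b$ edges each. Thus $\opt(U)\ge b|R|\ge(b+1)(|R|-1)$.
\end{proof}

\begin{proposition}\label{prop:sparse}
For all $s\ge1$ and $n>b\ge s2^{s+1}$, there is a decomposable AB System whose feasible graphs have sparsity at most $s+1$ and on which every deterministic ordinal algorithm has factor at least $s/4$.
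\end{proposition}

\begin{proof}
Take $s$ hubs and disjoint sets $V_1,\dots,V_s$ of other agents, with $|V_i|=s2^i$. The layer $G_i$ joins all hubs to all of $V_i$. Let $\A$ consist of the graphs in which the edges of each cluster lie in a single layer. As in Theorem \ref{thm:lower}, this is a decomposable attachment set. In any member the bridges form a forest. Every other edge has an endpoint in some $V_i$, and such a node meets at most $s$ of these edges. So the sparsity is at most $s+1$.

Given a feasible $S$, let $x_j$ be the fraction of hubs that meet a non-bridge edge of $S$ in $G_j$. Then $\sum_jx_j\le1$. The set $S\cap U_i$ contains fewer than $2|V_i|$ bridges of $S$ and at most $sy_i|V_i|$ other edges. By (\ref{eq:avg}), some $i$ has $|S\cap U_i|\le4|V_i|$, while $\opt(U_i)\ge s|V_i|$.
\end{proof}

\section{Conclusion and Further Directions}
On decomposable AB Systems, the linear loss of Ordinal Greedy is avoidable. The worst-case cost of committing to one network on the basis of rankings is $\Theta(\log^2b)$, and it is constant when all bipartite graphs are allowed.

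Several questions about deterministic algorithms remain. The first is the optimal factor as a joint function of sparsity $d$ and degree $b$. Proposition \ref{prop:sparse} and \cite{AA} show that it is $\Theta(d)$ for $1\le d\le\log b$, and we do not know how it rises from there to $\Theta(\log^2b)$. The second is whether the factor of Theorem \ref{thm:upper} can be reached in polynomial time given an oracle for the full-information problem. Finally, it would be interesting to close the gap for girth five and to find the exact constant for Max Cut.

\end{document}
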